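# Sharp Worst-Case Bounds on Private Memory in Finite Dynamic Games among Teams with Delayed Intra-Team Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite dynamic games among teams of Tang, Tavafoghi, Subramanian, Nayyar and Teneketzis, in which actions are public and teammates learn each other's states after $d\ge2$ periods. These authors proved that there is an equilibrium in which each team chooses its prescriptions from the common history and a private statistic. For a team with $N$ acting members, each with $m\ge2$ states and $u$ actions, their statistic takes about $N(m+\dots+m^{d-1})\log_2u$ bits. We prove that, when all alphabets are fixed and $d$ grows, $(c_m+o(1))Nm^{d-1}$ private bits suffice to attain every equilibrium payoff, at every horizon. The constant $c_m<1$ is explicit and does not depend on $u$; for example, $c_2\approx0.838$. For $N\ge2$ and horizons of at least $m^{d-1}$, no smaller constant guarantees even one equilibrium for all fixed alphabets, whatever compression is used. For unrestricted finite alphabets we give a bound on the number of memory states, again free of $u$, and zero-sum games that attain it exactly. The statistic behind this second bound also supports a sequential decomposition, which yields an equilibrium whenever it has a solution.

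## I. INTRODUCTION

Competing vehicle fleets and wireless networks are made of agents who share a goal but exchange their observations slowly. Their actions are often visible at once. An agent can therefore learn from a teammate's action before the underlying observation arrives, provided that she remembers the rule that produced the action. A team may need to keep this rule secret from its opponents, so the rule becomes part of the team's private memory.

Tang et al. [1] modeled such situations as games among teams with a sharing delay $d$. Their Theorem 1 states that an equilibrium exists in which a team privately remembers only its last shared state and its $d-1$ partially realized prescriptions. Their Theorem 2 gives a sequential decomposition on beliefs about this statistic. The statistic does not grow with time, but its number of values is doubly exponential in $d$.

In this paper we ask how far the private memory in the existence theorem can be reduced. As in that theorem, the common history remains freely available. We allow all recursive compressions, including randomized ones and ones tailored to a particular equilibrium.

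### A. Related Literature

Delayed sharing was introduced by Witsenhausen [3], whose separation conjecture was refuted for delays above one in [4]. Nayyar, Mahajan and Teneketzis [5] found valid information states by means of a coordinator and partially realized prescriptions. A recent treatment of person-by-person optimality is [6].

For games, [1] combines the coordinator with the decomposition of Ouyang, Tavafoghi and Teneketzis [7]. The journal version of [1] shows that its private statistic preserves all equilibrium payoffs. Tang, Subramanian and Teneketzis [2] give general conditions under which a strategy-independent compression has this property, and ask about strategy-dependent compressions. These works prove sufficiency and do not determine the least memory an equilibrium needs.

The closest precedent for our first compression is the team belief DAG of Zhang, Farina and Sandholm [8] and Carminati et al. [9]. It represents a coordinator's knowledge in an extensive-form game by the set of histories consistent with her prescriptions. Our Theorem 1 adapts that idea to delayed sharing, using the marginal-matching argument of Derman and Strauch [10]. The optimality result in [9] concerns running time under a complexity assumption. Our lower bounds concern memory and are unconditional.

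Three further tools have known origins. Carathéodory's theorem is commonly used to limit randomization in constrained control [11]. The nested power sums defining $c_m$ are of the kind that maximize weighted entropies in dimension theory [12]. Checking one agent's report against another's answer comes from two-prover proofs [13], and related tests appear in decentralized control in [14].

### B. Contribution

Our results hold in the finite model of [1] with $d\ge2$.

- We replace the partially realized prescriptions by one set of local paths per acting agent. This preserves all equilibrium payoffs and removes the action alphabets from the memory bound (Theorem 1). In some zero-sum games with large auxiliary alphabets, not one further memory state can be saved (Theorem 2).
- Our main result concerns fixed alphabets. A strategy-dependent compression lowers the memory to $(c_m+o(1))Nm^{d-1}$ bits and still preserves all equilibrium payoffs (Theorem 3). For $N,m\ge2$ and horizons $T\ge m^{d-1}$, the constant $c_m$ is optimal in the worst case (Theorem 4).
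- The sequential decomposition of [1] remains valid on the statistic of Theorem 1 (Theorem 5). As in [1], it is conditional on having a solution.

### C. Organization

Section II gives the model. Sections III and IV treat strategy-independent and strategy-dependent compression. Section V gives the sequential decomposition. Sections VI and VII discuss the results and conclude. All proofs are in the Appendix.

### D. Notation

Capital letters denote random variables, and $s{:}t$ denotes the times from $s$ to $t$. Logarithms are in base 2, and $[m]=\{0,\dots,m-1\}$. For a nonempty word $w$, $\partial w$ is $w$ without its last symbol. For a set of words, $\partial E=\{\partial w:w\in E\}$. The set $[m]^0$ contains only the empty word. Throughout, $L=d-1$. We omit the team index when one team is under discussion.

## II. PROBLEM FORMULATION

### A. System Model and Information Structure

Finitely many teams, each with finitely many agents, play at times $1,\dots,T$. Agent $j$ of team $i$ has local state $X_t^{i,j}\in\mathcal X_t^{i,j}$ and takes action $U_t^{i,j}\in\mathcal U_t^{i,j}$. Write $\mathbf X_t^i$ for the team's state and $\mathbf U_t$ for the actions of all agents of all teams.

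The teams' initial states are independent. After the actions at time $t$, a public signal $Y_t^i$ and the next state $\mathbf X_{t+1}^i$ are drawn from kernels
$$
\mathbb P(y_t^i\mid x_t^i,u_t),\qquad \mathbb P(x_{t+1}^i\mid x_t^i,u_t).
$$
These draws are conditionally independent of each other and across teams. The kernels may depend on $t$. All alphabets are finite, and variables at times $t\le0$ equal $0$.

The *common history* is $H_t=(\mathbf Y_{1:t-1},\mathbf U_{1:t-1})$. At time $t$, agent $(i,j)$ knows $H_t$, her team's *shared history* $\mathbf X^i_{1:t-d}$, and her own *window* $X^{i,j}_{t-d+1:t}$. We assume $d\ge2$, since partially realized prescriptions do not arise when $d=1$.

An agent is *passive* if all her action sets are singletons, and *active* otherwise.

### B. Strategies and Solution Concept

A pure team strategy specifies each member's action as a function of her information. Equivalently, a coordinator who knows $(H_t,\mathbf X^i_{1:t-d})$ issues a *prescription* $\Gamma_t^i=(\Gamma_t^{i,j})_j$, where $\Gamma_t^{i,j}$ maps windows to actions.

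A *strategy* is a distribution over pure team strategies. Teammates may thus randomize jointly, while different teams randomize independently. Team $i$ receives
$$
J^i=\mathbb E\sum_{t=1}^T r_t^i(\mathbf X_t,\mathbf U_t).
$$
A *Team Nash Equilibrium* (TNE) is a profile from which no team gains by switching to any other strategy. Nash's theorem shows that one exists.

**Definition 1 (Equivalence).** Two strategies of a team are *equivalent* if, against every profile of the other teams, they give the same law to $(H_t,\mathbf X_t,\mathbf U_t)$ for each $t$.

Replacing a strategy by an equivalent one changes no team's payoff, including payoffs after deviations by other teams. Replacing all strategies of a TNE by equivalent ones therefore gives a TNE with the same payoffs.

### C. Private Memory

**Definition 2 (Memory strategy).** A *memory strategy* consists of finite sets $\mathcal M_t$, a law for $M_1\in\mathcal M_1$, and kernels
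$$
\Gamma_t\sim\lambda_t(\cdot\mid H_t,M_t),\qquad
M_{t+1}\sim\kappa_t(\cdot\mid H_{t+1},M_t,\Gamma_t,\mathbf X_{t-d+1}).
$$
It *uses* $\max_t\log|\mathcal M_t|$ bits.

Drawing all random seeds in advance turns a memory strategy into a strategy. Deviations are never restricted in memory.

The strategies in Theorem 1 of [1] are memory strategies. If agent $j$ has $m_j$ states and $u_j$ actions at all times, their memory ranges over a set of size
$$
|\mathcal X|\prod_j u_j^{\,m_j+m_j^2+\dots+m_j^{d-1}}. \tag{1}
$$

## III. STRATEGY-INDEPENDENT COMPRESSION OF PRIVATE INFORMATION

We first reduce equivalence to a statement about one team. We then define a smaller statistic and show that its size cannot be improved in general.

### A. A Preliminary Result

The *solo system* of team $i$ is obtained by replacing the other teams' actions and signals by independent uniform random variables. The following is a form of Lemma 3 of [1].

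**Lemma 1.** Given $H_t$, the pairs consisting of a team's realized pure strategy and its state history are independent across teams. Each pair has the same conditional law as in that team's solo system. Two strategies of team $i$ are equivalent if they give the same law to $(H_t,\mathbf X_t^i,\mathbf U_t^i)$ in its solo system for every $t$.

*Proof.* See Appendix A.

### B. Consistent Sets

**Definition 3 (Consistent set).** Let $A_1^j$ contain only the zero word of length $L$, and set
$$
A_{t+1}^j=\big\{w\in\mathcal X^j_{t-d+2:t}:\ (X^j_{t-d+1},\partial w)\in A_t^j,\ \ \Gamma_t^j(X^j_{t-d+1},w)=U_t^j\big\}. \tag{2}
$$
The team's *reduced private information* is $K_t=(\mathbf X_{t-d},(A_t^j)_j)$.

By induction, $A_t^j$ consists of the values of $X^j_{t-d+1:t-1}$ that, together with the shared history, reproduce agent $j$'s observed actions. It contains the true value. For a passive agent it contains all values. Hence $K_t$ lies in a set $\mathcal K_t$ of size
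$$
|\mathcal K_t|=|\mathcal X_{t-d}|\prod_{j\text{ active}}\Big(2^{|\mathcal X^j_{t-d+1:t-1}|}-1\Big). \tag{3}
$$

**Lemma 2.** Given the team's random seeds, $H_t$ and $\mathbf X_{1:t-d}$, the joint window has a law $P_t$ satisfying
$$
P_t(x_{t-d+1:t})\ \propto\ \prod_j\mathbf 1\{x^j_{t-d+1:t-1}\in A_t^j\}\prod_{s=t-d}^{t-1}\mathbb P(x_{s+1}\mid x_s,u_s)\prod_{s=t-d+1}^{t-1}\mathbb P(y_s\mid x_s,u_s). \tag{4}
$$
Here the transition into time 1 is the initial law, and all other factors with $s\le0$ equal one.

In the solo system, the conditional law of $(\mathbf X_t,\mathbf U_t,H_{t+1},K_{t+1})$ is consequently a fixed function of $(H_t,K_t,\Gamma_t)$.

*Proof.* See Appendix B.

### C. Existence of Equilibria and Optimality

A strategy is *$K$-based* if it draws $\Gamma_t$ from a kernel $\rho_t(\cdot\mid H_t,K_t)$.

**Theorem 1.** Every strategy is equivalent to a $K$-based strategy. In particular, a TNE in $K$-based strategies exists, and such equilibria attain every TNE payoff vector.

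*Proof.* See Appendix B.

**Theorem 2.** Let $d\ge2$ and $m_1,\dots,m_N\ge2$. There is a two-team zero-sum game with $T=d+1$ that has the following properties.

1. Team 1 has $N$ active agents with $m_1,\dots,m_N$ states, one active agent with a single state, and one passive agent.
2. In every TNE, any memory strategy played by Team 1 satisfies
$$
|\mathcal M_T|\ \ge\ |\mathcal K_T|=\prod_{j=1}^N m_j\big(2^{m_j^{d-1}}-1\big).
$$

*Proof.* See Appendix C.

This game has action sets as large as $\mathcal K_T$. The next section shows that the answer changes when the alphabets are fixed.

## IV. STRATEGY-DEPENDENT COMPRESSION OF PRIVATE INFORMATION

A consistent set can be arbitrary at one time. However, once a path is excluded, all its continuations are excluded too. We show that this forces the sets to return frequently to a much smaller family. The team can then describe its situation by what has happened since the last return.

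### A. The Constant $c_m$

For $m\ge2$ define
$$
v_0=0,\qquad v_k=k\log\Big[\big(1+2^{v_{k-1}/k}\big)^m-1\Big],\qquad
c_m=\frac{m-1}{m}\lim_{k\to\infty}\frac{v_k}{m^k}. \tag{5}
$$
Numerically, $c_2\approx0.838$, $c_3\approx0.849$ and $c_4\approx0.860$.

Call sets $E_a\subseteq[m]^{q-a}$, $0\le a\le q$, *nested* if $\partial E_a\subseteq E_{a+1}$ for all $a<q$.

**Lemma 3.** For each $q\ge0$ there are probability distributions $p_a$ on the subsets of $[m]^{q-a}$ such that every nested sequence satisfies
$$
\prod_{a=0}^q p_a(E_a)\ \ge\ 2^{-(v_q+q+1)}.
$$
Moreover, $v_k/m^k$ is nondecreasing, and $1-1/m\le c_m<1$.

*Proof.* See Appendix D.

### B. Upper Bound

Fix a team. In this subsection $j$ ranges over its active agents who have more than one state at some time, and $m_j=\max_t|\mathcal X_t^j|$. The other members' consistent sets are deterministic. For an integer $\ell\ge1$ put
$$
\Lambda=\Big(1+\frac d\ell\Big)\sum_j\big(c_{m_j}m_j^{d-1}+2dm_j\big).
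$$

**Lemma 4 (Frequent returns).** There is a family $\mathcal F$ of at most $2^\Lambda$ tuples of sets such that, in every play, $(A_t^j)_j\in\mathcal F$ at least once in any $\ell$ consecutive periods.

*Proof.* See Appendix E.

A randomized strategy may draw many fresh bits between two returns, so Lemma 4 alone does not bound its memory. We remove the excess randomness by applying Carathéodory's theorem jointly to all members of $\mathcal F$.

Let $\bar X$, $\bar U$ and $\bar Y$ be the largest sizes over time of the team's state space, the joint action space of all teams, and the joint signal space.

**Theorem 3.** For every $\ell\ge1$, every strategy of the team is equivalent to a memory strategy that uses at most
$$
\Lambda+\ell\log(\bar X\bar U\bar Y)+\log(3\ell^2)
$$
bits. Hence every TNE payoff vector is attained by a TNE in which each team obeys its own bound of this form.

In particular, with all alphabet sizes fixed and $\bar m=\max_jm_j$, the team needs at most
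$$
\sum_j c_{m_j}m_j^{d-1}+O\big(\sqrt{d\,\bar m^{d}}\big)
$$
bits, uniformly in the horizon, the kernels and the rewards.

*Proof.* See Appendix F.

### C. Lower Bound

The matching lower bound holds already for one team, where a TNE is a team-optimal strategy.

**Theorem 4.** Let $N,m\ge2$ and $\varepsilon>0$. There is a time-invariant one-team game with $N$ active agents, each with $m$ states, and one passive agent, that has the following properties.

1. Its alphabets, kernel and rewards do not depend on $d$ or $T$.
2. For all sufficiently large $d$ and all $T\ge m^{d-1}$, every optimal memory strategy uses at least $(c_m-\varepsilon)Nm^{d-1}$ bits.

If one parameter of the kernel and rewards is instead set to $1/T$, the same bound holds for all memory strategies within $T^{-4}$ of optimal. Stage rewards lie in $[-2,2]$ in both cases.

*Proof.* See Appendix G.

Theorems 3 and 4 give the main conclusion of the paper.

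**Corollary 1.** Consider teams with $N\ge2$ active agents, each with $m\ge2$ states. Then $c_m$ is the smallest constant $c$ with the following property: for every choice of the remaining finite alphabets, every game has a TNE in which such a team uses at most $(c+o(1))Nm^{d-1}$ bits as $d\to\infty$, uniformly in the horizon.

## V. COMPRESSION OF COMMON INFORMATION AND SEQUENTIAL DECOMPOSITION

We now carry the decomposition of [1] over to $K_t$. Let
$$
B_t=\big((\Pi_t^i)_i,\mathbf Y_{t-d+1:t-1},\mathbf U_{t-d:t-1}\big),\qquad \Pi_t^i\in\Delta(\mathcal K_t^i).
$$
Here $\Pi_1^i$ is the point mass at $K_1^i$, and $\Pi^i_{t+1}=\psi_t^i(B_t,\mathbf Y_t,\mathbf U_t)$. Team $i$ draws its prescription from $\lambda_t^i(\cdot\mid B_t,K_t^i)$.

Formula (4) defines a kernel $P_t^i(z\mid b,k)$ on joint windows. If its normalizer vanishes, choose any law supported on windows allowed by the sets in $k$.

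**Definition 4 (Consistency).** The update $\psi_t^i$ is *consistent* with $\lambda_t^i$ if $\psi_t^i(b,y,u)$ is the normalization of
$$
k'\mapsto\sum_{k,z,\gamma}\pi^i(k)\,P_t^i(z\mid b,k)\,\lambda_t^i(\gamma\mid b,k)\,\mathbb P(y^i\mid z_t,u)\,\mathbf 1\{\gamma(z)=u^i,\ k^+=k'\} \tag{6}
$$
whenever this vector is nonzero. Here $z_t$ is the last state in $z$, and $k^+$ is the update of $k$ given by Definition 3.

**Definition 5 (Stage payoff).** Given $b$, fix $K_t^i=k$ and $\Gamma_t^i=\gamma$. Independently for each $l\ne i$, draw $K_t^l\sim\pi^l$ and $\Gamma_t^l\sim\lambda_t^l(\cdot\mid b,K_t^l)$. Draw each team's window independently from its kernel $P_t$, and generate the actions, signals and updates. Set
$$
Q_t^i(b,k,\gamma)=\mathbb E\big[r_t^i(\mathbf X_t,\mathbf U_t)+V_{t+1}^i(B_{t+1},K_{t+1}^i)\big].
$$

**Theorem 5 (Sequential decomposition).** Let $V_{T+1}^i=0$ and $V_t^i(b,k)=\max_\gamma Q_t^i(b,k,\gamma)$. Suppose that, for all $i,t,b,k$, the update $\psi_t^i$ is consistent with $\lambda_t^i$, and $\lambda_t^i(\cdot\mid b,k)$ is supported on maximizers of $Q_t^i(b,k,\cdot)$. Then $(\lambda,\psi)$ is a TNE.

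*Proof.* See Appendix H.

## VI. DISCUSSION

### A. Size of the Improvement

The table gives the limit of the memory, in units of $Nm^{d-1}$ bits, for fixed alphabets with $u$ actions per active agent.

| Compression | General $m,u$ | $m=2$, $u=2$ | $m=2$, $u=16$ |
|---|---|---|---|
| Theorem 1 of [1] | $\frac m{m-1}\log u$ | 2 | 8 |
| Theorem 1 | 1 | 1 | 1 |
| Theorem 3 | $c_m$ | 0.838 | 0.838 |

The first reduction is large even at small delays. With two agents, $m=2$, $u=4$ and $d=4$, the count (1) is $2^{58}$ and the count (3) is $260{,}100$. These are also the numbers of coordinates in a team's belief vector in the two decompositions.

### B. The Role of Strategy Dependence

With independent uniform states and no signals, different consistent sets give different beliefs on the window. Any strategy-independent statistic that recovers this belief under all strategies therefore needs about $Nm^{d-1}$ bits. Theorem 3 uses fewer because its memory labels refer to a short list of plans chosen for the strategy at hand. It is a strategy-dependent compression of the kind asked about in [2], but only for private information.

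### C. Scope

The bounds count private memory. They do not count the common history or the tables that describe a strategy.

An exponentially long horizon is necessary in Theorem 4, since a single team can play optimally by storing its shared history in $O(T)$ bits. The action sets and the passive agent's state space in that theorem depend on $\varepsilon$.

Theorem 5 does not assert that its equations have a solution, or that they have one whenever those of [1] do.

## VII. CONCLUSION AND FUTURE WORK

We reduced the private memory in the equilibrium existence theorem of [1] while preserving all equilibrium payoffs. For unrestricted finite alphabets, the count (3) is sufficient and is attained. For fixed alphabets, long horizons, and $N\ge2$ active agents with $m\ge2$ states each, the sharp worst-case coefficient of $Nm^{d-1}$ is $c_m$.

We leave open the optimal coefficient when every action set is binary. It is also open whether the compression of Theorem 3 can be constructed within a backward recursion.

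## APPENDIX

### A. Proof of Lemma 1

Fix a pure strategy $\mu^i$, a common history $h=(y_{1:t-1},u_{1:t-1})$ and a path $x^i_{1:t}$. Let $\gamma_s^i$ be the prescriptions issued along them, and put
$$
f^i=\mathbb P(x_1^i)\prod_{s<t}\mathbf 1\{\gamma_s^i(x^i_{s-d+1:s})=u_s^i\}\,\mathbb P(y_s^i\mid x_s^i,u_s)\,\mathbb P(x_{s+1}^i\mid x_s^i,u_s). \tag{7}
$$
Under a profile $\sigma$, the chain rule gives probability $\prod_i\sigma^i(\mu^i)f^i$ to the realization $(h,(\mu^i,x^i_{1:t})_i)$. In team $i$'s solo system, the probability of $(h,\mu^i,x^i_{1:t})$ is $\sigma^i(\mu^i)f^i$ times a positive constant depending only on $i$ and $t$. This proves the first two assertions.

The action $\mathbf U_t^i$ is a function of $(h,\mu^i,x^i_{1:t})$. Summing out the remaining variables shows that the law of $(H_t,\mathbf X_t,\mathbf U_t)$ is a fixed constant times the product of the solo laws of $(H_t,\mathbf X_t^i,\mathbf U_t^i)$. The last assertion follows. ∎

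### B. Proofs of Lemma 2 and Theorem 1

The conditioning variables in Lemma 2 determine $\Gamma_{1:t}$. The factors of (7) that involve the window are the transition and signal factors in (4), together with the action indicators for $t-d<s<t$. The product of these indicators is the indicator in (4). This proves (4).

In the solo system, $(\mathbf X_t,\mathbf U_t,H_{t+1},K_{t+1})$ is a function of $(H_t,K_t,\Gamma_t)$, the window and fresh noise. Lemma 2 follows.

For Theorem 1, take a strategy $\sigma$ and define, in the solo system,
$$
\rho_t(\gamma\mid h,k)=\mathbb P^\sigma(\Gamma_t=\gamma\mid H_t=h,K_t=k).
$$
Make an arbitrary choice on null events.

The pair $(H_1,K_1)$ is deterministic. If $(H_t,K_t)$ has the same law under $\sigma$ and $\rho$, then so does $(H_t,K_t,\Gamma_t)$. By Lemma 2, so do $(H_t,\mathbf X_t,\mathbf U_t)$ and $(H_{t+1},K_{t+1})$. Induction and Lemma 1 give equivalence. The assertions about equilibria follow from Section II-B. ∎

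### C. Proof of Theorem 2

**The game.** Agents $1,\dots,N$ of Team 1 have states that are uniform on $[m_j]$ and independent across agents and times. They act only at time $d$, choosing $0$ or $1$. The passive agent has a trivial state at time 1. At later times her state records the earlier states and actions of these $N$ agents. There are no public signals.

Let $\Omega=\prod_j[m_j]^{d-1}$, and let $W\in\Omega$ collect their states at times $2,\dots,d$. Identify $\mathcal K=\mathcal K_T$ with the set of pairs $(x,A)$, where $x$ is an initial state and $A=\prod_jA^j\subseteq\Omega$ is a nonempty product set.

At time $T$, the single-state agent reports $\hat k=(\hat x,\hat A)\in\mathcal K$. Simultaneously, Team 2, which has no state, guesses $k\in\mathcal K$. Team 1 receives zero unless all actions at time $d$ were $0$. In that case it receives
$$
\frac{|\Omega|}{|\hat A|}\mathbf 1\{\hat x=\mathbf X_1,\ W\in\hat A,\ \hat k\ne k\}-\mathbf 1\{W\notin\hat A\}.
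$$

**The value.** Fix a pure strategy of Team 1 and a value of $\mathbf X_1$. The all-zero history occurs exactly when $W$ lies in some product set $A$, possibly empty. The report $\hat k$ at that history is also determined. Averaging over $\mathbf X_1$ and the team's randomization, put
$$
p(k')=\mathbb E\Big[\mathbf 1\{\hat k=k',\ \hat x=\mathbf X_1\}\frac{|A\cap\hat A|}{|\hat A|}\Big],\qquad e=\mathbb E\frac{|A\setminus\hat A|}{|\Omega|},\qquad \Sigma=\sum_{k'}p(k')\le1.
$$
The payoff against the guess $k$ is $\Sigma-p(k)-e$. Its minimum over $k$ is at most $1-1/|\mathcal K|$. Equality holds exactly when $\Sigma=1$, $e=0$ and $p$ is uniform.

Team 1 attains equality as follows. It draws independent uniform nonempty sets $A^j$, lets agent $j$ play $0$ exactly on $A^j$, and reports $(\mathbf X_1,A)$. Since the game is zero-sum, every equilibrium strategy of Team 1 attains equality.

**The memory.** The conditions $\Sigma=1$ and $e=0$ force $\hat k=(\mathbf X_1,A)$ almost surely. Thus the report equals $K_T$ at the all-zero history. Since $p$ is uniform, every element of $\mathcal K$ occurs there with positive probability.

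Under a memory strategy, the report is conditionally independent of $K_T$ given $(H_T,M_T)$. Hence $M_T$ determines $K_T$ at this history, and $|\mathcal M_T|\ge|\mathcal K|$. ∎

### D. Proof of Lemma 3

For $k\ge1$ put
$$
\tau_k=2^{v_{k-1}/k},\qquad Z_k=(1+\tau_k)^m-1=2^{v_k/k},\qquad \beta_k=\frac{v_k}{k(k+1)},
$$
and let $\beta_0=0$. Since $Z_k\ge\tau_k^m$, we have $v_k\ge mv_{k-1}$. So $v_k/m^k$ is nondecreasing, $\beta_k\ge0$ and $\tau_k\ge1$.

Generate a random subtree of the $m$-ary tree of height $q$. The root is present with probability $\tau_{q+1}/(1+\tau_{q+1})$. Each present node of height $k\ge1$ independently has child set $S\ne\varnothing$ with probability $\tau_k^{|S|}/Z_k$. Let $p_a$ be the law of the set of present nodes of height $a$.

That set determines all higher levels by projection. Using $\log\tau_{k+1}=k\beta_k$ and $\log Z_k=(k+1)\beta_k$, we obtain
$$
\log p_a(E)=-\log(1+\tau_{q+1})+a\beta_a|E|-\sum_{k=a+1}^q\beta_k|\partial^{k-a}E|.
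$$
Therefore
$$
\sum_{a=0}^q\log p_a(E_a)=-(q+1)\log(1+\tau_{q+1})+\sum_{k=1}^q\beta_k\sum_{a<k}\big(|E_k|-|\partial^{k-a}E_a|\big). \tag{8}
$$
For nested sets the last sum is nonnegative. Also,
$$
v_q\le(q+1)\log(1+\tau_{q+1})\le v_q+q+1.
$$
This proves the product inequality.

Every $E_0$ starts a nested sequence, so each of the $2^{m^q}$ possible sets has $p_0(E_0)\ge2^{-(v_q+q+1)}$. Hence $v_q+q+1\ge m^q$, which gives $c_m\ge1-1/m$.

For the levels of the random subtree, the last sum in (8) vanishes. Taking expectations gives $v_q\le\sum_a\mathsf H(E_a)$, where $\mathsf H$ denotes entropy.

Let $\theta$ be the maximum of $\mathsf H(S)+\mathsf H(\mathbf 1\{S\ne\varnothing\})$ over random $S\subseteq[m]$. A uniform $S$ is empty with probability $2^{-m}\ne1/2$, so $\theta<m+1$. Subadditivity gives $\mathsf H(E_0)+\mathsf H(E_1)\le\theta m^{q-1}$, and always $\mathsf H(E_a)\le m^{q-a}$. Thus, uniformly in $q\ge1$,
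$$
\frac{v_q}{m^q}\le\frac\theta m+\sum_{a\ge2}m^{-a}<\frac m{m-1}.
$$
The limit in (5) is therefore finite, and $c_m<1$. ∎

### E. Proof of Lemma 4

Consider one agent and embed her state alphabets in $[m]$. Apply Lemma 3 with $q=L-1$.

Fix $\xi\in[m]^L$. Every other word first differs from $\xi$ at a unique position. A set $A\ni\xi$ thus corresponds bijectively to the collection of its *branches*
$$
\{w\in[m]^{L-1-a}:(\xi_{1:a},y,w)\in A\},\qquad 0\le a<L,\quad y\ne\xi_{a+1}.
$$
Let $Q_\xi$ be the law under which the branches are independent, with laws $p_a$. Put $Q=m^{-L}\sum_\xi Q_\xi$.

Now fix a play with local path $x$, and $\ell$ consecutive times. At each such time $t$, decompose $A_t$ along the true word $x_{t-L:t-1}$. Identify a branch by the time $r$ and the symbol $y\ne x_r$ at which it leaves the true path. At time $t$ this branch has index $a=r-t+L$.

By (2), the sets belonging to a fixed $(r,y)$ are nested over the interval of indices that occur. Complete them to a nested sequence, using empty sets at smaller indices and full sets at larger ones. By Lemma 3, the product of the probabilities of the sets that occur is at least $2^{-(v_{L-1}+L)}$.

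There are $(m-1)(\ell+L-1)$ pairs $(r,y)$. Since $(m-1)v_{L-1}\le c_mm^L$,
$$
-\sum_t\log Q(A_t)\le\ell L\log m+(m-1)(\ell+L-1)(v_{L-1}+L)\le(\ell+d)(c_mm^L+2dm).
$$
Sum this over the agents. At one of the $\ell$ times, $\prod_jQ^j(A_t^j)\ge2^{-\Lambda}$. Let $\mathcal F$ consist of the tuples satisfying this inequality. Since $\prod_jQ^j$ is a probability distribution, $|\mathcal F|\le2^\Lambda$. ∎

### F. Proof of Theorem 3

By Theorem 1, we may start from a $K$-based strategy $\rho$. We work in the solo system, where $(H_t,K_t)$ is a controlled Markov chain by Lemma 2.

**Step 1: Excursions.** Call a value of $K_t$ a *checkpoint* if $t=1$ or its tuple of sets lies in $\mathcal F$. There are at most $\bar X2^\Lambda$ checkpoints at each time.

An *excursion* runs from a checkpoint until just before the next one, or until the horizon. By Lemma 4 it contains at most $\ell$ decision times.

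Fix $(t,h)$. A *plan* is a pair $e=(k,f)$. Here $k$ is a checkpoint with $\mathbb P^\rho(H_t=h,K_t=k)>0$, and $f$ assigns a prescription to every triple $(s,h_s,k_s)$ with $s\ge t$.

The strategy $\rho$ can be executed by drawing a new $f$ at each checkpoint, with independent entries distributed according to $\rho$. Let $\nu_{t,h}(e)$ be the unconditional probability that plan $e$ is started at $(t,h)$.

**Step 2: Reducing the list of plans.** Associate with $e$ a vector $\Phi(e)$ with three groups of coordinates:

1. the indicator vector of its starting checkpoint;
2. for $t<s\le t+\ell$, the probability that its excursion ends by reaching a given history $h_s$ and checkpoint $k_s$;
3. for $t\le s<t+\ell$, the probability that its excursion is in progress at time $s$ and $(H_s,\mathbf X_s,\mathbf U_s)$ takes a given value.

Only times $s\le T$ and histories extending $h$ are included. The dimension is at most
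$$
n^*=3\ell\,\bar X(\bar U\bar Y)^\ell\,2^\Lambda.
$$
By Carathéodory's theorem for cones, there is $\nu'_{t,h}\ge0$, supported on at most $n^*$ plans, such that
$$
\sum_e\nu'_{t,h}(e)\Phi(e)=\sum_e\nu_{t,h}(e)\Phi(e). \tag{9}
$$
Define a new strategy as follows. At checkpoint $k$ and history $h$, draw a plan with probability proportional to $\nu'_{t,h}$ among those starting at $k$. Follow it for one excursion. Define the strategy arbitrarily at checkpoints that have probability zero under $\rho$.

**Step 3: Equivalence.** We claim that each pair of a history and a checkpoint has the same probability under both strategies. This is clear at time 1.

Suppose it holds before time $s$. By the first group of coordinates in (9), the new strategy starts plan $e$ at $(t,h)$ with probability $\nu'_{t,h}(e)$ for every $t<s$. Each checkpoint visit at time $s$ ends exactly one earlier excursion. Summing the second group of coordinates over the starting times proves the claim at time $s$.

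Exactly one excursion is in progress at each time. Summing the third group therefore shows that both strategies give the same law to $(H_s,\mathbf X_s,\mathbf U_s)$. They are equivalent by Lemma 1.

**Step 4: Memory.** The new strategy stores the age of the excursion, the index of its plan, and the at most $\ell-1$ team states shared since it began. From these and $H_t$ it replays (2) to recover $K_t$ and the current prescription. The number of memory states is at most
$$
\ell\,n^*\bar X^{\ell-1}=3\ell^2(\bar X\bar U\bar Y)^\ell2^\Lambda.
$$
Taking $\ell=\lceil\sqrt{d\bar m^d}\rceil$ gives the last assertion. ∎

### G. Proof of Theorem 4

The passive agent, whom we call the *referee*, produces a stream of random labels. Secret tests force the team to keep copying old labels into the sets of words on which its members would play $0$.

Fix an integer $q\ge2$ and $\delta\in(0,1/2]$. Write $a^+=\max(a,0)$.

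**Step 1: Labels.** Given positive integers $n_q=1,n_{q-1},\dots,n_0$, let $\mathcal C_a$ be the set of lists of $n_{a+1}$ nonempty subsets of $[m]$ whose sizes sum to $n_a$.

We choose these integers from the top down, with $\tau_k$ and $Z_k$ as in Appendix D. Give a list of $n_k$ nonempty subsets the weight $\tau_k^{\text{total size}}$. The weights sum to $Z_k^{n_k}$, and there are at most $m^q$ possible total sizes. So we can choose $n_{k-1}$ with
$$
|\mathcal C_{k-1}|\,\tau_k^{n_{k-1}}\ge m^{-q}Z_k^{n_k}.
$$
This says that $k\log|\mathcal C_{k-1}|\ge n_kv_k-n_{k-1}v_{k-1}-kq\log m$. Summing over $k$ gives
$$
\sum_{a=0}^{q-1}(a+1)\log|\mathcal C_a|\ \ge\ v_q-q^3\log m. \tag{10}
$$

Call $E\subseteq[m]^{q-a}$ *regular* if $|\partial^{k-a}E|=n_k$ for $a\le k\le q$. For $a<q$, its *label* $\chi(E)\in\mathcal C_a$ lists the sets $\{y:wy\in E\}$ for $w\in\partial E$ in lexicographic order. Any regular projection and any label together determine a unique regular set.

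**Step 2: The game.** A *header* is a word in $[m]^q$ whose first symbol is nonzero. Reserve one header $p^*$. A *line* is a pair $(j,p)$ of an active agent and a header $p\ne p^*$. There are $N((m-1)m^{q-1}-1)$ lines.

An active agent plays either $0$ or a *report* $(c,F_{-1},F_0,\dots,F_{q-1})$. Here $c$ is a sign and each $F_a\subseteq[m]^{q-a^+}$ is regular. There are no public signals.

The system starts *idle*. At an idle time $s$, all active agents have state $0$. The referee's state displays a sign $C_s$ and, for each line, labels $D_s^a\in\mathcal C_a$ for $0\le a<q$. All displays are fresh, independent and uniform. We omit the line from the notation.

If the system is idle at time $r-1$, a *test* starts at time $r$ with probability $\delta$. The referee draws a uniform line $(j,p)$ and a uniform *type* $a\in\{-1,0,\dots,q-1\}$. She stores $C_{r-1}$ and that line's labels $D_{r-1}$.

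Let $\omega_1,\omega_2,\dots$ be independent uniform symbols, each drawn when first needed. Set $\omega'=\omega$ if $a\ge0$. If $a=-1$, let $\omega'=\omega+1$ in base $m$, with the least significant digit first. During the test the local states are as follows.

- The *speaker* $j$ sees $p\,\omega_1\omega_2\cdots$ from time $r+a+1$, and zeros before that.
- The *auditor* $(j\bmod N)+1$ sees $p^*p\,\omega'_1\omega'_2\cdots$ from time $r+1$, and zeros before that.
- Every other active agent sees zeros.

From time $r+2q$ on, the speaker is $q-a$ stream symbols ahead of the auditor. Let $w$ be the first $q-a^+$ of these symbols of $\omega$.

The test ends when the auditor reports. After each period without such a report, it stops with probability $\delta$. In either case the system enters an absorbing state.

The only reward is paid at the auditor's report. It is $-2$ if $c\ne C_{r-1}$, and $1+\delta g/2$ otherwise. To define the score $g$, we use two terms.

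- The play is *silent* if all actions at all earlier times were $0$ and, when $a\ge0$, the speaker's current action is also $0$.
- The report is *valid* if, for every $0\le b<q$,
$$
\chi(F_b)=\begin{cases}D^b_{r-1}&\text{if all symbols of }\omega'\text{ shown so far are }0,\\ \chi(\partial^bF_{-1})&\text{otherwise.}\end{cases}
$$

Set $g=0$ if the play is not silent or the report precedes time $r+2q$. Otherwise set $g=1$ if the report is valid and $w\in F_a$, and $g=-1$ if not.

Besides the mode, line, type and displays, the referee needs a counter capped at $2q+1$, a buffer of $q+1$ symbols, and a carry bit. She needs two more bits, recording whether all past actions and all shown symbols of $\omega'$ were zero. The game is therefore finite, time-invariant, and independent of $d$ and $T$.

**Step 3: An upper bound on the payoff.** Assume $L>2q$ and put $R=m^{L-2q}$. Let $\langle n\rangle$ be the word of length $L-2q$ that represents $n$ modulo $R$, least significant digit first. Fix a pure strategy $\mu$, and draw the sequence $\mathbf D$ of all displays in advance.

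A test starting at time $r$ is *due* at time $t=r+L$. The sign $C_{r-1}$ is first shared at time $t$, and the start of the test is first shared at time $t+1$. A report before time $t$ thus has the wrong sign with conditional probability $1/2$. Its expected reward is negative, so replacing all such rewards by zero gives an upper bound.

At time $t$ the auditor has seen $p^*p\langle n\rangle$ for some $n\in\{0,\dots,R-1\}$. If $a\ge0$, the speaker has seen $p\langle n\rangle w$, ending at time $t$. If $a=-1$, she has seen $p\langle n-1\rangle w$, ending at time $t-1$, and one further symbol that does not affect the score at time $t$. Given the type, $n$ and $w$ are independent and uniform.

Fix $\mathbf D$, a due time $t\in[d+1,T]$, a line and $n$. For each $(a,w)$, consider the play with no random stop. Let $W_a$ be the set of $w$ for which this play is silent at time $t$. In all these silent plays, of every type, the auditor has the same information at time $t$. She therefore takes the same action.

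Put $g^*(a,w)=0$ for $w\notin W_a$. For $w\in W_a$, put $g^*(a,w)=1$ if this action is a valid report with $w\in F_a$, and $g^*(a,w)=-1$ otherwise. Since $|F_a|=n_{a^+}>0$,
$$
\sum_w g^*(a,w)\le n_{a^+}, \tag{11}
$$
with equality exactly when the action is a valid report with $F_a=W_a$.

A report at time $t$ earns at most $1+\delta g^*/2$. A later report earns, in expectation given survival to time $t$, at most
$$
(1-\delta)(1+\delta/2)\le1-\delta/2\le1+\delta g^*/2.
$$
The probability that a test starts at $t-L$ and has no random stop before $t$ is $\delta(1-\delta)^{t-2}$. Hence
$$
J(\mu)\le\sum_{t=d+1}^T\delta(1-\delta)^{t-2}\Big(1+\frac\delta2\,\mathbb E_t\,g^*\Big), \tag{12}
$$
where $\mathbb E_t$ averages over the displays, the line, $n$, $a$ and $w$.

Let $J^*$ be the right side of (12) when (11) is always an equality. Call $(\mu,\mathbf D)$ *perfect* if (11) is an equality for all due times, lines, $n$ and types. A strict inequality in (11) loses at least one. There are at most $Nm^q$ lines, and $Rm^{2q}=m^L$. Consequently,
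$$
J(\mu)\le J^*-\eta\,\mathbb P\big((\mu,\mathbf D)\text{ is not perfect}\big),\qquad
\eta=\frac{\delta^2(1-\delta)^T}{2N(q+1)m^L}. \tag{13}
$$

**Step 4: The bound is attained.** Give $D_s^a$ arbitrary fixed values for $s\le0$. For each line and all integers $t$, let $\bar E_t^q(n)=[m]^0$. For $a<q$, define $\bar E_t^a(n)$ to be the regular set with
$$
\partial\bar E_t^a(n)=\bar E_{t-1}^{a+1}(n),\qquad \chi(\bar E_t^a(n))=D^a_{t-d-(a+1)n}.
$$
These sets are known at time $t$ as long as the shared history is idle. In that situation, each active agent removes the leading zeros from her window and acts as follows.

- On $p\langle n\rangle w$, with $p\ne p^*$, $w\in[m]^{q-a}$ and $0\le a<q$, she plays a nonzero action exactly when $w\notin\bar E_t^a(n)$ for her own line with header $p$.
- On $p^*p\langle n\rangle$, she reports $\big(C_{t-d},\bar E^0_{t-1}(n-1),\bar E_t^0(n),\dots,\bar E_t^{q-1}(n)\big)$ for the preceding agent's line with header $p$. Here $n-1$ is taken modulo $R$.

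In all other situations she plays $0$.

The auditor reports exactly at the due time, with the right sign. Her report is valid for $n=0$ by definition. For $n\ge1$ it is valid because
$$
\chi\big(\partial^a\bar E^0_{t-1}(n-1)\big)=\chi\big(\bar E^a_{t-1-a}(n-1)\big)=D^a_{t-d-(a+1)n}.
$$
Prefixes of words in a set $\bar E$ lie in the corresponding earlier sets. Hence $W_a=F_a$ for every type. This strategy earns $J^*$, so $J^*$ is the optimal value.

**Step 5: Perfect strategies copy the labels.** Let $(\mu,\mathbf D)$ be perfect. Call *quiet* the prescriptions that $\mu$ issues when the common history is all zero and the shared history is idle with displays $\mathbf D$.

Fix a line $(j,p)$. Suppose agent $j$ sees zeros followed by the word $p\langle n\rangle w$, ending at time $t$. Let $E_t^a(n)$ be the set of $w\in[m]^{q-a}$ for which the quiet prescriptions make her play $0$ throughout this word. By definition,
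$$
\partial^aE^0_{t-1}(n)\subseteq E^a_{t-1-a}(n). \tag{14}
$$

Each $W_a$ is nonempty by (11). Up to time $t$, plays of the same type with different $w$ give the other active agents the same observations for as long as the common history is zero. Comparing with a silent play shows that only the speaker can first break the silence, and only during her word. Thus
$$
W_a=E_t^a(n)\quad(a\ge0),\qquad W_{-1}=E^0_{t-1}(n-1).
$$
For $d+1\le t\le T$, these sets are therefore regular and satisfy the validity equations.

When $t-1-a\ge d+1$, both sides of (14) have size $n_a$, so they are equal. Validity now gives
$$
\chi(E_t^a(0))=D^a_{t-d},\qquad \chi(E_t^a(n))=\chi\big(E^a_{t-1-a}(n-1)\big)\quad(n\ge1),
$$
the second equation holding when $t-1-a\ge d+1$. By induction on $n$,
$$
\chi(E_t^a(n))=D^a_{t-d-(a+1)n} \tag{15}
$$
whenever $t\le T$ and the index on the right is positive.

**Step 6: Counting memory states.** For large $d$, the condition $T\ge m^L$ implies $T\ge qR+d$, and also $R>d$.

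The sets $E_t^a(n)$ with $T-a\le t\le T$ are determined by the quiet prescriptions at times $T-d,\dots,T$. By (15), for a perfect pair they reveal $D_s^a$ for all $T-d-(a+1)R<s\le T-d$.

Let $\Xi$ collect those of these labels with $s\le T-2d$, over all lines and all $a$. For each line and $a$ there are $(a+1)R-d\ge(a+1)(R-d)$ of them. The vector $\Xi$ is uniform, and by (10) its entropy satisfies
$$
\mathsf H(\Xi)\ \ge\ N\big((m-1)m^{q-1}-1\big)(R-d)\big(v_q-q^3\log m\big). \tag{16}
$$

Take a memory strategy within $\eta/2$ of optimal. By (13), its seeds and the displays form a perfect pair with probability at least $1/2$.

Run its memory updates on the all-zero common history and the idle shared history. The quiet prescriptions from time $T-d$ on are functions of $M_{T-d}$, the later seeds, and the displays after time $T-2d$. The last two are independent of $(\Xi,M_{T-d})$.

So $\Xi$ can be guessed from $M_{T-d}$ and independent randomness with success probability at least $1/2$. For each value of that randomness, at most $|\mathcal M_{T-d}|$ guesses are possible. Therefore
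$$
\log|\mathcal M_{T-d}|\ge\mathsf H(\Xi)-1.
$$

As $d\to\infty$, the right side of (16) divided by $Nm^L$ tends to
$$
\Big(\frac{m-1}m-m^{-q}\Big)\frac{v_q-q^3\log m}{m^q}.
$$
This tends to $c_m$ as $q\to\infty$. Choose $q$ so that it exceeds $c_m-\varepsilon$. Taking $\delta=1/2$ proves assertions 1 and 2.

With $\delta=1/T$ we have $\eta\ge1/(8N(q+1)T^3)$. Hence $T^{-4}\le\eta/2$ for large $d$, which proves the final assertion. ∎

### H. Proof of Theorem 5

Suppose team $l$ follows $(\lambda^l,\psi)$. We claim that, in its solo system, $\Pi_t^l$ is the conditional law of $K_t^l$ given $H_t$. This holds at $t=1$.

If it holds at $t$, then by Lemma 2 the conditional probability of $(\mathbf Y_t,\mathbf U_t,K_{t+1}^l)=(y,u,k')$ is a positive constant times (6). Consistency gives the claim at $t+1$ on every history of positive probability. By Lemma 1, the claim also holds in the game, whatever the other teams do.

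Now let team $i$ use any strategy while the others follow $(\lambda,\psi)$. Condition on team $i$'s seeds, $H_t$ and $\mathbf X^i_{1:t-d}$. By the claim and Lemmas 1 and 2, the current variables have the law described in Definition 5. Hence
$$
\mathbb E\big[r_t^i+V_{t+1}^i(B_{t+1},K_{t+1}^i)\big]=\mathbb E\,Q_t^i(B_t,K_t^i,\Gamma_t^i)\le\mathbb E\,V_t^i(B_t,K_t^i),
$$
with equality if team $i$ follows $\lambda^i$.

Summing over $t$ gives $J^i\le V_1^i(B_1,K_1^i)$, with equality under $\lambda^i$. No team has a profitable deviation. ∎
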